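\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Linear Teaching and Sample Compression for \\
Perfect Matchings and Other Factors of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
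\maketitle

\begin{abstract}
Let $G$ be a finite graph with a prescribed degree $f(v)$ at each vertex.
The $f$-factors of $G$ form a concept class over the edges of $G$. Perfect
matchings, cycle covers and $0/1$-flows give rise to classes of this kind.
We prove that these classes satisfy the bounds of both the RTD-conjecture
and the Sample-Compression conjecture, the latter in the version with side
information. If $d$ is the VC-dimension, then even the classical teaching
dimension is at most $18d$. It is at most $d$ for bipartite graphs and, more
generally, for the $0/1$-solutions of a totally unimodular system of
equations. Every class of $f$-factors has an improper compression scheme that
keeps $O(d)$ labeled examples and $O(d)$ bits. The scheme comes from a general
result, proved with Brouwer's fixed point theorem: a family of paths, any two
of which meet in at most $b$ subpaths, has a compression scheme of size $O(b)$.
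\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher describes a concept by a few examples chosen anywhere in the domain.
A compressor has to choose its examples from a given sample, and they must
describe the rest of that sample. In both settings, one would like the number
of examples to be proportional to the VC-dimension $d = \VCD(\cC)$ of the
concept class $\cC$. This wish led to two conjectures:
\begin{description}
\item[RTD-Conjecture~\cite{SZ2015}:]
The recursive teaching dimension $\RTD(\cC)$ is $O(d)$.
\item[Sample-Compression Conjecture~\cite{FW1995,W2003}:]
The smallest size $\SC(\cC)$ of a sample compression scheme for $\cC$
is $O(d)$.\footnote{As in~\cite{MY2016,C2026}, our schemes may use side
information, and each bit counts towards the size. We make no claim about
schemes without side information.}
\end{description}
The first conjecture has recently been refuted~\cite{HS2026,Q2026a,Q2026b}:
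the bound $O(d^2)$ of Hu et al.~\cite{HWLW2017} is tight. The second one is
open. The bound $2^{O(d)}$ of Moran and Yehudayoff~\cite{MY2016} has been
improved to $O(d^2\log^2 d)$ by Cai et al.~\cite{C2026}. It is therefore of
interest to learn which combinatorial structure leads to linear bounds.

Simon~\cite{S2025} studied this question for concept classes induced by graphs.
He proved $\RTD \le \VCD$ for the stars and for the connected sets of any
graph. He asked whether the RTD-conjecture holds for other kinds of subgraphs,
and whether the Sample-Compression conjecture holds for graph-induced classes.

We answer both questions in the affirmative for the class $\cC_f(G)$ of all
subgraphs of $G$ with prescribed degrees $f$, where the instances are the edges.
The finite graph $G$ and the function $f$ are arbitrary. These classes include
perfect matchings, domino tilings, cycle covers, $0/1$-flows and binary matrices
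with given row and column sums. For $\cC = \cC_f(G)$, we show the following.
\begin{itemize}
\item
The classical teaching dimension, which is an upper bound on $\RTD(\cC)$,
satisfies $\TD(\cC) \le 18d$ (Theorem~\ref{th:factors-td}). If $G$ is bipartite,
then every smallest teaching set is shattered, so that $\TD(\cC) \le d$. The
latter holds for all totally unimodular systems of equations
(Theorem~\ref{th:tu}).
\item
$\SC(\cC) = O(d)$ (Theorem~\ref{th:factors-sc}). This is our main result. The
reconstructed hypothesis need not be an $f$-factor, and we make no claim about
running times.
\item
Conversely, $d = O(\RTD(\cC))$. Thus $\VCD$, $\RTD$, $\TD$ and $\SC$ agree on
these classes up to universal constant factors (Corollary~\ref{cor:all}).
\end{itemize}

Linear compression schemes are known for maximum, extremal and
intersection-closed classes~\cite{FW1995,MW2016}. A class of at least two
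$f$-factors is of none of these types, because all its concepts have the same
cardinality. For compression of other graph-induced classes, namely balls and
monophonic halfspaces, see~\cite{CCMRV2023,BHMR2026,BCET2025}.

The teaching dimension of a perfect matching is known in graph theory as its
\emph{forcing number}~\cite{HKZ1991}. It has usually been compared with the
largest number of disjoint alternating cycles, which is at most $d$. The two
numbers are equal in planar bipartite graphs~\cite{PK1998}. In general bipartite
graphs, the theorem of Reed, Robertson, Seymour and Thomas~\cite{RRST1996}
bounds the first by a function of the second, but this function cannot be
linear. Our results show that a linear bound holds, in all graphs, once disjoint
cycles are replaced by shattered sets.

We briefly describe the methods and their origins. For teaching, we exchange a
part of a smallest teaching set for the support of a dual solution of a linear
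program. Menger's theorem is applied to minimum feedback vertex sets in a
similar spirit in~\cite{RRST1996}. For compression, we first treat arbitrary
families of paths that pairwise meet in at most $b$ subpaths
(Theorem~\ref{th:paths}). As in the scheme of Cai et al.~\cite{C2026}, some
examples specify a pool of concepts, and further examples specify multiplicative
weights on this pool. Their pool requires $O(d^2\log^2d)$ examples. We find a
pool from $O(b)$ examples by a fixed point argument, which is related to the
topological method of Tardos~\cite{T1995} and Kaiser~\cite{K1997} for piercing
unions of intervals. Our pool takes care of the positive examples only, and a
separate step deals with the negative ones. Finally, we represent $f$-factors by
paths with $b = O(d)$. This rests on the theorem of Esperet et
al.~\cite{EKKKN2011} that bridgeless cubic graphs have exponentially many perfect
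matchings.

\medskip\noindent
Section~\ref{sec:definitions} contains the definitions and the known results
that we use. Section~\ref{sec:teaching} deals with teaching and
Section~\ref{sec:compression} with compression. We end with some open questions.

\section{Definitions, Notations and Facts} \label{sec:definitions}

We write $[n] = \{1,\ldots,n\}$. The symmetric difference of $A$ and $B$ is
denoted by $A \sd B$.

\subsection{Concept Classes, Teaching and Compression}

A \emph{concept class} $\cC$ is a nonempty family of subsets of a finite domain
$\cX$. The elements of $\cX$ are called \emph{instances}. A concept labels its
elements as positive and all other instances as negative. A \emph{sample} is a
set of labeled instances, called \emph{examples}. It is \emph{realizable} if some
concept agrees with all its labels. A set $S \seq \cX$ is \emph{shattered} if all
its labelings are realizable, and $\VCD(\cC)$ is the largest size of a shattered
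set.

\begin{definition}[Teaching Dimensions~\cite{SM1991,GK1995,ZLHZ2011}]
A set $T \seq \cX$ is a \emph{teaching set} for $C \in \cC$ if no other concept
of $\cC$ agrees with $C$ on $T$. The smallest size of such a set is
$\TD(C,\cC)$. We set\footnote{This formula for $\RTD$ is equivalent to the
original recursive definition~\cite{DFSZ2014}.}
\[
\TD(\cC) = \max_{C\in\cC}\TD(C,\cC) \quad\mbox{and}\quad
\RTD(\cC) = \max_{\eset\neq\cC_0\seq\cC}\ \min_{C\in\cC_0}\TD(C,\cC_0) \enspace .
\]
\end{definition}

\noindent
Clearly $\RTD(\cC) \le \TD(\cC)$.

\begin{definition}[Sample Compression~\cite{LW1986}]
A \emph{compression scheme} for $\cC$ consists of two maps. The
\emph{compressor} maps each realizable sample to an unordered subsample and a
bit string. From these two objects alone, the \emph{reconstructor} produces a
subset of $\cX$, not necessarily in $\cC$, that agrees with the whole sample. The
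\emph{size} of the scheme is the largest total number of examples and bits sent.
The smallest size of a scheme for $\cC$ is $\SC(\cC)$.
\end{definition}

\noindent
Counting the messages needed for the labelings of a shattered set gives the
standard bound $\VCD(\cC) = O(\SC(\cC))$; see~\cite{FW1995,C2026}.

Two instances are \emph{twins} for a class if their labels are equal in all
concepts or opposite in all concepts. Deleting one of two twins, or an instance
with a constant label, changes none of $|\cC|$, $\VCD$, $\TD$ and $\RTD$.

\begin{remark}[Sauer-Type Bounds] \label{rem:sauer}
Let $\kappa$ be $\VCD(\cC)$ or $\RTD(\cC)$. Suppose that the non-constant
instances of a subclass $\cC_0 \seq \cC$ fall into at most $m$ groups of twins
for $\cC_0$. Then $|\cC_0| \le \sum_{i\le\kappa}\binom{m}{i}$.
\end{remark}

\begin{proof}
Neither dimension increases when we pass to $\cC_0$ and keep one instance from
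each group. On a domain of size at most $m$, the bound is the Sauer--Shelah
lemma~\cite{S1972,SH1972} for $\VCD$, and it is a theorem of Samei et
al.~\cite{SSYZ2014} for $\RTD$.
\end{proof}

\noindent
We also use the standard estimate
\begin{equation} \label{eq:binomial}
\sum_{i \le k}\binom{m}{i} \le \left(\frac{em}{k}\right)^{k}
\qquad\mbox{for real $k$ with $0 < k \le m$} \enspace .
\end{equation}

\subsection{Graphs and Factors}

Graphs are finite. They may have parallel edges but no loops. Let $G = (V,E)$ be
a graph. For $A \seq E$ and $v \in V$, we write $A(v)$ for the set of edges of
$A$ incident with $v$. For $U \seq V$, we write $\delta(U)$ for the set of edges
with exactly one end in $U$. Given an integer-valued function $f$ on $V$, the
class of \emph{$f$-factors} is
\[
\cC_f(G) = \{F \seq E:\ |F(v)| = f(v) \mbox{ for all } v \in V\} \enspace .
\]
Given a matrix $N$ with $n$ columns and a vector $r$, we regard
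\[
\cC(N,r) = \{x \in \{0,1\}^n:\ Nx = r\}
\]
as a class over $[n]$. We always assume that these classes are nonempty. The
matrix $N$ is \emph{totally unimodular} if all its square submatrices have
determinant $0$ or $\pm1$. Incidence matrices of bipartite graphs and of digraphs
have this property.

\begin{examples}
The choices $f \equiv 1$ and $f \equiv 2$ give the perfect matchings and the
cycle covers of $G$. Binary matrices with given row sums, column sums and forced
zeros are the $f$-factors of a bipartite graph.

Consider the $0/1$-flows in a loopless digraph with net outflow $r(v)$ at each
vertex $v$. Subdivide each arc by a new vertex with $f$-value $1$. Let the first
half of the arc stand for ``used'' and the second half for ``unused''. For an
original vertex $v$, let $f(v)$ be $r(v)$ plus the indegree of $v$. Up to twins,
the resulting class of $f$-factors is the class of flows.
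\end{examples}

\begin{definition}[Balanced Sets]
Fix $F \in \cC_f(G)$. A set $A \seq E$ is \emph{balanced} if
$|A(v) \cap F| = |A(v) \sm F|$ for all $v \in V$. Equivalently,
$F \sd A \in \cC_f(G)$.
\end{definition}

\noindent
Disjoint unions of balanced sets are balanced. So is $A \sm B$ if $B \seq A$ are
both balanced.

\subsection{Facts from Polyhedral Combinatorics and Matching Theory}

By the theorem of Hoffman and Kruskal (see~\cite[Chapter~5]{S2003}), a linear
program with a totally unimodular matrix, integral data and a finite optimum has
integral optimal primal and dual solutions. For perfect matchings in general
graphs, Edmonds' description of the perfect matching polytope is totally dual
half-integral. This means the following.

\begin{theorem}[{see~\cite[Section~25.4]{S2003}}] \label{th:edmonds}
Let a graph have a perfect matching, and let its edges $a$ have integer weights
$w_a$. There are numbers $y_p \in \frac12\mathbb{Z}$ for the vertices $p$ and
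nonnegative numbers $z_U \in \frac12\mathbb{Z}$ for the vertex sets $U$ of odd
size such that
\[
s_a := w_a - \sum_{p \in a}y_p - \sum_{U:\,a\in\delta(U)}z_U \ge 0
\]
for all edges $a$, and $\sum_p y_p + \sum_U z_U$ equals the minimum weight of a
perfect matching.
\end{theorem}

\begin{theorem}[\cite{EKKKN2011}] \label{th:cubic}
A bridgeless cubic graph with $n$ vertices, parallel edges allowed, has at least
$2^{n/3656}$ perfect matchings.
\end{theorem}

\section{Teaching Complexity of Classes Defined by Degrees} \label{sec:teaching}

Both results of this section rest on the following property.

\begin{definition}[Exchange Property]
A class $\cC$ over $\cX$ has the \emph{$\alpha$-exchange property} if the
following holds for all $C \in \cC$ and $S \seq \cX$. With
$W = \max_{C'\in\cC}|(C \sd C') \cap S|$, there is a set $Y \seq \cX$ of size at
most $\alpha W$ such that every concept that agrees with $C$ on $Y$ agrees with
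$C$ on $S$.
\end{definition}

\noindent
A \emph{section} of $\cC$ arises from a realizable sample by keeping the concepts
that agree with the sample and deleting its instances from the domain.

\begin{lemma} \label{lem:exchange}
Suppose that all sections of $\cC$ have the $\alpha$-exchange property. Let $T$
be a smallest teaching set for $C \in \cC$. Then, for every $S \seq T$, there is
$C' \in \cC$ such that $(C \sd C') \cap T$ is a subset of $S$ of size at least
$|S|/\alpha$.
\end{lemma}

\begin{proof}
Consider the section given by the labels of $C$ on $T \sm S$. Apply the exchange
property there to $S$, and obtain $W$ and $Y$. A concept that agrees with $C$ on
$(T \sm S) \cup Y$ agrees with $C$ on $T$. Hence $(T \sm S) \cup Y$ is a teaching
set for $C$. The choice of $T$ yields $|S| \le |Y| \le \alpha W$. Take a concept
$C'$ that attains the maximum $W$.
\end{proof}

\subsection{Solutions of Totally Unimodular Systems as Concepts}

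\begin{theorem} \label{th:tu}
Let $N$ be totally unimodular and let $\cC = \cC(N,r)$. Then every smallest
teaching set of every concept is shattered by $\cC$. In particular,
$\RTD(\cC) \le \TD(\cC) \le \VCD(\cC)$. This applies to $\cC_f(G)$ whenever $G$
is bipartite.
\end{theorem}

\begin{proof}
Sections of $\cC$ are classes of the same type. By Lemma~\ref{lem:exchange}, it
suffices to verify the $1$-exchange property. Fix $x \in \cC$ and $S \seq [n]$,
and let $\chi$ be the characteristic vector of $S$. Negating the columns $i$ of
$N$ with $x_i = 1$ gives a totally unimodular matrix $N'$. The $0/1$-solutions of
$N'z = 0$ are the symmetric differences of $x$ with the concepts of $\cC$. Hence
\[
W = \max\{\chi^\top z:\ N'z = 0,\ 0 \le z \le \mathbf{1}\}
  = \min\{\mathbf{1}^\top y:\ y + (N')^\top\pi \ge \chi,\ y \ge 0\} \enspace ,
\]
and the minimum is attained by an integral pair $(y,\pi)$. The support $Y$ of $y$
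has size at most $W$. If a feasible $z$ vanishes on $Y$, then
$\chi^\top z \le y^\top z + \pi^\top N'z = 0$. Thus $z$ vanishes on $S$.
\end{proof}

\subsection{Factors of Arbitrary Graphs as Concepts}

\begin{lemma} \label{lem:two-exchange}
Every class $\cC_f(G)$ has the $2$-exchange property.
\end{lemma}

\begin{proof}
Fix $F \in \cC_f(G)$ and $S \seq E$. Then $W$ is the maximum of $|A \cap S|$ over
the balanced sets $A$. We use a variant of Tutte's reduction of factors to
matchings~\cite{T1954}. Let $G'$ have a vertex $(e,v)$ for each edge $e$ of $G$
and each end $v$ of $e$. It has two kinds of edges:
\begin{itemize}
\item for each $e \in E$ with ends $u,v$, an edge $\hat e$ from $(e,u)$ to $(e,v)$;
\item for each $v \in V$, $e \in F(v)$ and $e' \in E(v) \sm F$, an edge from
$(e,v)$ to $(e',v)$.
\end{itemize}
The edges $\hat e$ form a perfect matching $M_0$ of $G'$. For a perfect matching
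$M$ of $G'$, put $A_M = \{e \in E: \hat e \notin M\}$. The sets $A_M$ are exactly
the balanced sets.

Give weight $1$ to the edges $\hat e$ with $e \in S$, and weight $0$ to all other
edges. Then $M$ has weight $|S| - |A_M \cap S|$, and the minimum weight is
$|S| - W$. With the numbers from Theorem~\ref{th:edmonds}, every perfect matching
$M$ satisfies
\begin{equation} \label{eq:slack}
W - |A_M \cap S| = \sum_{a \in M}s_a + \sum_U z_U\bigl(|M \cap \delta(U)| - 1\bigr)
\enspace .
\end{equation}
Mark all edges $a \in M_0$ with $s_a > 0$. For each $U$ with $z_U > 0$, choose all
but one of the edges in $M_0 \cap \delta(U)$ and mark them too. Let $Y$ be the set
of all $e$ such that $\hat e$ is marked. Positive values of $s_a$ and $z_U$ are at
least $1/2$. Therefore~(\ref{eq:slack}) for $M = M_0$ gives $|Y| \le 2W$.

Suppose that $A_M \cap Y = \eset$, so that $M$ contains all marked edges. If
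$z_U > 0$, then $|M \cap \delta(U)| \ge |M_0 \cap \delta(U)| - 1$. Both
cardinalities are odd, and so $|M \cap \delta(U)| \ge |M_0 \cap \delta(U)|$. Thus
the right-hand side of~(\ref{eq:slack}) is at least as large for $M$ as for $M_0$,
where it equals $W$. It follows that $A_M \cap S = \eset$.
\end{proof}

\begin{theorem} \label{th:factors-td}
For any graph $G$ and $\cC = \cC_f(G)$:
\[
\RTD(\cC) \le \TD(\cC) \le 18\cdot\VCD(\cC) \quad\mbox{and}\quad
|\cC| \ge (5/4)^{\TD(\cC)} \enspace .
\]
\end{theorem}

\begin{proof}
Let $\tau = \TD(\cC)$. We may assume that $\tau \ge 1$. Choose $F \in \cC$ with a
smallest teaching set $T$ of size $\tau$, and put
$\cR = \{(F \sd F') \cap T: F' \in \cC\}$. Sections of $\cC$ are again classes of
factors. By Lemmas~\ref{lem:exchange} and~\ref{lem:two-exchange}, every $S \seq T$
contains a set $R \in \cR$ with $|R| \ge |S|/2$. Let $S$ contain each element of
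$T$ independently with probability $1/4$. Then
\[
|\cC| \ge |\cR| = \Ex\sum_{R\in\cR,\ R \seq S}4^{|R|} \ge \Ex\,2^{|S|}
= (5/4)^\tau \enspace .
\]
We have $\VCD(\cR) \le \VCD(\cC)$. If $\VCD(\cC) \le \tau/18$, then
Remark~\ref{rem:sauer} and~(\ref{eq:binomial}) give $|\cR| \le (18e)^{\tau/18}$.
This is impossible because $(18e)^{1/18} < 5/4$.
\end{proof}

A \emph{forcing set} of a perfect matching $M$ is a subset of $M$ that lies in no
other perfect matching. The \emph{forcing number} of $M$ is the smallest size of
such a set.

\begin{corollary} \label{cor:forcing}
\begin{enumerate}
\item
If a graph has a perfect matching with forcing number $\tau$, then it has at least
$(5/4)^\tau$ perfect matchings, and at least $2^\tau$ if it is bipartite.
\item
If a smallest feedback vertex set of a loopless digraph has size $\tau$, then the
digraph has at least $2^\tau$ sets of pairwise vertex-disjoint directed cycles,
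the empty set included.
\end{enumerate}
\end{corollary}

\begin{proof}
In a teaching set for $M$, an edge outside $M$ can be replaced by an edge of $M$
that shares an end with it. Hence the forcing number of $M$ equals its teaching
dimension. The first assertion now follows from Theorems~\ref{th:tu}
and~\ref{th:factors-td}. For the second one, form the bipartite graph with an edge
$v'v''$ for each vertex $v$ and an edge $u'v''$ for each arc $(u,v)$. Its perfect
matchings correspond to the sets of disjoint directed cycles. The forcing sets of
the matching formed by the edges $v'v''$ correspond to the feedback vertex sets.
\end{proof}

\begin{examples} \label{ex:teaching}
The perfect matchings of $k$ disjoint $4$-cycles form a class of $2^k$ concepts
with $\RTD = \TD = \VCD = k$. Thus Theorem~\ref{th:tu} is tight. The bound on
$\TD$ does not extend to inequalities: the $0/1$-solutions of
$x_1 + \cdots + x_n \le 1$ have $\VCD = 1$ and $\TD = n$.
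\end{examples}

\section{Compression Complexity of Classes Defined by Degrees}
\label{sec:compression}

Small teaching sets do not directly give a compression scheme, since the sample
may contain none of the edges that the teacher would like to present. We take a
different route and begin with a result about paths.

\subsection{Paths as Concepts} \label{subsec:paths}

\begin{definition}[Path Representation]
A \emph{path representation} of a class $\cC$ over $\cX$ assigns to each
$C \in \cC$ a path $P_C$ with vertex set $C$ in the complete simple graph on
$\cX$. The empty concept receives the empty path. The representation has
\emph{overlap at most $b$} if, for all $C,C' \in \cC$, the graph
$P_C \cap P_{C'}$ of common vertices and common edges has at most $b$ components.
\end{definition}

\noindent
The paths may visit their common vertices in entirely different orders.

\begin{theorem} \label{th:paths}
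Let $b \ge 1$ be an integer, and let $\cC$ have a path representation with overlap
at most $b$. Then $\cC$ has a compression scheme that sends at most $260b$
examples and at most $1000b$ bits. Moreover, $\VCD(\cC) \le 2b$.
\end{theorem}

We fix such a representation for the rest of this subsection. For each set $T$
that is contained in some concept, we also fix a concept $h(T) \supseteq T$. These
choices are known to the reconstructor. For a probability distribution $\mu$ on
$\cC$ and a vertex or edge $a$, we write $\mu(a)$ for the probability that $P_C$
contains $a$ when $C$ is drawn from $\mu$.

The proof consists of three lemmas. The first two describe a distribution that
covers each positive example with probability at least $3/4$. The third one
reduces what remains to a union of $O(b)$ intervals.

\begin{lemma} \label{lem:brouwer}
Let $Z$ be a nonempty subset of a concept $C$. There are a nonempty set
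$U \seq Z$ with $|U| \le 20b$ and a random subset $T$ of $U$ such that
$\Pr[p \notin h(T)] \le 1/10$ for every $p \in Z$.
\end{lemma}

\begin{proof}
List the elements of $Z$ as $p_1,\ldots,p_n$ in their order along $P_C$. Put
$k = 10b$, and let $\Sigma$ be the simplex of all $t \in [0,1]^k$ with
$t_1 + \cdots + t_k = 1$. For $t \in \Sigma$ and a number $u$ drawn uniformly from
$[0,1)$, define
\[
z_j = 1 + (n-1)(t_1 + \cdots + t_j) \quad\mbox{and}\quad
m_j = \lfloor z_j + u \rfloor \qquad (0 \le j \le k) \enspace .
\]
Then $1 = m_0 \le m_1 \le \cdots \le m_k = n$. Put $T = \{p_{m_0},\ldots,p_{m_k}\}$.
Call $j \in [k]$ \emph{bad} if $p_i \notin h(T)$ for some $i$ with
$m_{j-1} \le i \le m_j$. Let $\beta_j(t)$ be the probability that $j$ is bad. We
make three observations.
\begin{itemize}
\item
$\beta_j$ is continuous. Indeed, if $t$ is replaced by $t'$ and $u$ is kept, then
the vector $(m_0,\ldots,m_k)$ changes with probability at most
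$\sum_i|z_i - z'_i|$.
\item
If $t_j = 0$, then $\beta_j(t) = 0$, because $m_{j-1} = m_j$ and $T \seq h(T)$.
\item
$\sum_j\beta_j(t) \le b-1$. Indeed, let $j_1 < \cdots < j_s$ be the bad indices.
Any two of the vertices $p_{m_0},p_{m_{j_1}},\ldots,p_{m_{j_s}}$ are separated on
$P_C$ by a vertex outside $h(T)$. They therefore lie in $s+1$ different components
of $P_C \cap P_{h(T)}$.
\end{itemize}
Put $\gamma_j(t) = \max\{0,\frac1{10} - \beta_j(t)\}$ and
$\gamma(t) = \sum_j\gamma_j(t)$. The third observation shows that
$\gamma(t) \ge 1$. By Brouwer's theorem, the continuous map
\[
t \mapsto \left(\frac{t_j + \gamma_j(t)}{1 + \gamma(t)}\right)_{j \in [k]}
\]
from $\Sigma$ to itself has a fixed point $t$. It satisfies
$\gamma_j(t) = \gamma(t)\,t_j$ for all $j$. The case $t_j = 0$ cannot occur, since
it would imply $\gamma_j(t) = 1/10$. Hence $\gamma_j(t) > 0$, that is,
$\beta_j(t) < 1/10$ for all $j$.

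We use the random set $T$ that belongs to this fixed point. It is always contained
in
\[
U = \{p_{\lfloor z_j \rfloor},\ p_{\lceil z_j \rceil}:\ 0 \le j \le k\} \enspace .
\]
Since $z_0$ and $z_k$ are integers, $|U| \le 2k$. Given $i \in [n]$, choose $j$
with $z_{j-1} \le i \le z_j$. Then $m_{j-1} \le i \le m_j$ for every value of $u$.
Consequently $\Pr[p_i \notin h(T)] \le \beta_j(t) < 1/10$.
\end{proof}

We cannot afford to transmit the fixed point. Instead we apply the weighted
majority method~\cite{LW1994} to the pool $\{h(T): T \seq U\}$, as is done with a
different pool in~\cite{C2026}. Let $R$ be a multiset of instances. Give each
$T \seq U$ the weight $2^{-\ell}$, where $\ell$ is the number of members of $R$
outside $h(T)$, counted with multiplicity. Let $\mu_{U,R}$ be the distribution of
$h(T)$ when $T$ is drawn with probability proportional to its weight.

\begin{lemma} \label{lem:weights}
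Let $Z$ and $U$ be as in Lemma~\ref{lem:brouwer}. There is a multiset $R$ of at
most $220b$ elements of $Z$ such that $\mu_{U,R}(p) \ge 3/4$ for all $p \in Z$.
\end{lemma}

\begin{proof}
Start with $R = \eset$. As long as some $p \in Z$ has $\mu_{U,R}(p) < 3/4$, add it
to $R$. Each step multiplies the total weight by at most $7/8$. After $m$ steps,
the random concept $h(T)$ from Lemma~\ref{lem:brouwer} misses at most $m/10$
members of $R$ in expectation. Hence some set $T$ has weight at least $2^{-m/10}$,
and so $2^{-m/10} \le 2^{|U|}(7/8)^m$. Since $\log_2(8/7) - 1/10 > 1/11$, we get
$m \le 11|U| \le 220b$.
\end{proof}

\begin{lemma} \label{lem:order}
For every distribution $\mu$ on $\cC$, there is a linearly ordered set
$H \seq \cX$ with the following properties. It contains all $x$ with
$\mu(x) \ge 3/4$, and every concept changes its label fewer than $19b$ times along
$H$.
\end{lemma}

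\begin{proof}
Call an edge $a$ \emph{heavy} if $\mu(a) > 2/3$. A path has at most two edges at
any vertex, so every vertex lies on at most two heavy edges. The components of the
graph of heavy edges on $\cX$ are therefore paths, possibly trivial, and cycles.
Let $Q_1,\ldots,Q_s$ be the components that contain a vertex $x$ with
$\mu(x) \ge 3/4$. Let $H$ consist of their vertices. We order $H$ by traversing
$Q_1,\ldots,Q_s$ one after the other.

If $J$ is a disjoint union of paths, we call $2 - \deg_J(v)$ the \emph{deficiency}
of a vertex $v$ of $J$. The deficiencies are nonnegative, and their sum is twice
the number of components of $J$.

\begin{description}
\item[Claim:] $s \le 16b$.
\item[Proof of the Claim:]
Let $P,P'$ be the paths of two concepts drawn independently from $\mu$, and put
$J = P \cap P'$. The total deficiency of $J$ is at most $2b$. Let $D_i$ be the part
contributed by the vertices of $J$ in $Q_i$. It suffices to show that
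$\Ex D_i \ge 1/8$.

Fix a vertex $x$ of $Q_i$ with $\mu(x) \ge 3/4$. If $x$ lies on $P$, take the
maximal subpath of $P$ that contains $x$ and has only heavy edges. Let $\partial P$
be the set of edges of $P$ that leave this subpath. If $x$ is not on $P$, put
$\partial P = \eset$. The set $\partial P$ has at most two edges, none of them
heavy. Thus the numbers $q_a = \Pr[a \in \partial P]$ satisfy $q_a \le 2/3$ and
$\sum_a q_a \le 2\mu(x)$.

Suppose that $x$ is a vertex of $J$. Let $K$ be the maximal subpath of $J$ that
contains $x$ and has only heavy edges. It lies in $Q_i$. The deficiencies in $J$ of
the vertices of $K$ add up to $2$ minus the number of edges of $J$ that leave $K$.
Such an edge is not heavy, and so it belongs to $\partial P \cap \partial P'$.
Hence $D_i \ge 2 - |\partial P \cap \partial P'|$ whenever $x$ is a vertex of $J$.
This gives
\[
\Ex D_i \ge 2\mu(x)^2 - \sum_a q_a^2 \ge 2\mu(x)\left(\mu(x) - \frac23\right)
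\ge \frac18 \enspace .
\]
\end{description}

Now let $C \in \cC$, and let $L$ be the set of heavy edges with exactly one end in
$C$. Each edge of $L$ on the random path $P$ contributes one unit to the deficiency
of $P \cap P_C$ at that end. Hence $P$ contains at most $2b$ edges of $L$. Taking
expectations, we get $|L| \le 3b$. Along $H$, the label of $C$ can change only on
an edge of $L$ or between two consecutive components $Q_i$. This happens fewer than
$3b + 16b$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:paths}]
Fix an enumeration of $\cX$. For each distribution of the form $\mu_{U,R}$, fix an
ordered set $H$ as in Lemma~\ref{lem:order}.

Let a realizable sample be given, and let $Z$ be the set of its positive instances.
If $Z = \eset$, the compressor sends nothing and the reconstructor returns $\eset$.
Otherwise the compressor chooses $U$ and $R$ by Lemmas~\ref{lem:brouwer}
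and~\ref{lem:weights}. The set $H$ that belongs to $\mu_{U,R}$ contains $Z$. Along
$H$, the instances of the sample form at most $19b$ maximal runs of equal labels.
Let $I$ consist of the first instance of each run.

The compressor keeps the examples whose instances occur in $U$, $R$ or $I$. These
are at most $260b$ examples. For each of them, in the order of the enumeration, it
sends two bits that indicate membership in $U$ and in $I$. It then sends the
multiplicity in $R$ as a string of ones followed by a zero. This takes at most
$3\cdot260b + 220b = 1000b$ bits.

The reconstructor recovers $U$, $R$ and $I$, and hence $H$. It gives each $x \in H$
the label of the last element of $I$ that equals or precedes $x$. If there is no
such element, or if $x \notin H$, it labels $x$ as negative. The result agrees with
the sample inside $H$ by the choice of $I$, and outside $H$ because $Z \seq H$.

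Finally, let $S$ be shattered, and choose a concept $C \supseteq S$. Some concept
$C'$ contains exactly the first, third, fifth, \ldots\ element of $S$ along $P_C$.
Then $P_C \cap P_{C'}$ has at least $|S|/2$ components. Hence $|S| \le 2b$.
\end{proof}

\subsection{Factors as Concepts} \label{subsec:factors}

Throughout this subsection, we fix $\cC = \cC_f(G)$ and $F \in \cC$. Let $\cB$ be
the class of balanced sets. It arises from $\cC$ by reversing the labels of the
instances in $F$, so it has the same dimensions and the same value of $\SC$. We put
\[
\kappa = \min\{\VCD(\cC),\RTD(\cC)\} \quad\mbox{and}\quad c = 70000 \enspace .
\]
Our aim is a path representation of $\cB$ with overlap $O(\kappa)$. For
$A,B \in \cB$ and $v \in V$, let $m_{A,B}(v)$ be the median of the three numbers
\[
|A(v) \cap B(v)|\ ,\quad |A(v) \sm B(v)|\ ,\quad |B(v) \sm A(v)| \enspace .
\]
For perfect matchings, $m_{A,B}(v) = 1$ means that an alternating cycle of $A$ and
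one of $B$ part company at $v$.

\begin{lemma} \label{lem:three}
For all $A,B \in \cB$: $\sum_{v\in V}m_{A,B}(v) \le c\kappa$.
\end{lemma}

\begin{proof}
Regard $A \cap B$, $A \sm B$ and $B \sm A$ as three color classes. Put
$F^* = F \sd (A \cap B)$. Give a colored edge the sign $-1$ if it lies in $F^*$,
and the sign $+1$ otherwise. For a set $Y$ of colored edges, $F^* \sd Y$ is an
$f$-factor if and only if
\begin{equation} \label{eq:signs}
\mbox{the signs in $Y(v)$ add up to } g(v) := f(v) - |F^*(v)|
\mbox{ for all $v \in V$} \enspace .
\end{equation}
Each color class satisfies~(\ref{eq:signs}), since the three classes lead to the
factors $F$, $F \sd A$ and $F \sd B$. We can therefore partition the colored edges
at $v$ into groups of two kinds:
\begin{itemize}
\item
$|g(v)|$ \emph{triples}, each with one edge of every color, all of the sign of
$g(v)$;
\item
\emph{pairs}, each with two edges of the same color and opposite signs.
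\end{itemize}
Suppose that two pairs $\{e_+,e_-\}$ and $\{e'_+,e'_-\}$ at $v$ have different
colors, where the subscripts indicate the signs. We then create a new \emph{dummy
edge} $a$ of the third color and replace the two pairs by the triples
$\{e_+,e'_+,a\}$ and $\{e_-,e'_-,a\}$. We repeat this until all remaining pairs at
$v$ have the same color. All edges at $v$ of the other two colors then lie in
triples, and each triple has one edge of each color. Thus there are at least
$m_{A,B}(v)$ triples at $v$. Let $n$ be the total number of triples. It suffices to
show that $n \le c\kappa$.

Every colored edge, original or dummy, belongs to exactly two groups. We may thus
view the groups as the vertices of a graph with degrees $2$ and $3$. Delete its
components without triples, and suppress the vertices of degree $2$. This yields a
cubic graph $K$ with $n$ vertices. Each edge of $K$ stands for a chain of edges of
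one color, and the three colors at a vertex of $K$ are distinct. Hence $K$ has no
loops. It has no bridges either, since every edge lies on a two-colored cycle.

Let $M$ be a perfect matching of $K$, and let $Y_M$ be the set of original edges in
the chains of $M$. We check that $Y_M$ satisfies~(\ref{eq:signs}). A pair
contributes $0$, since $Y_M$ contains both of its edges or neither. Each of the
$|g(v)|$ initial triples contributes the sign of $g(v)$. Two triples with a common
dummy edge contribute nothing if this edge is in $M$, and they contribute $+1$ and
$-1$ otherwise. Thus $F^* \sd Y_M \in \cC$.

A dummy edge lies in $M$ exactly if the other edges of its triples are not in
$Y_M$. Hence $Y_M$ determines $M$. By Theorem~\ref{th:cubic}, the sets
$F^* \sd Y_M$ form a subclass with at least $2^{n/3656}$ concepts. For this
subclass, the original edges in a chain are twins, and the edges outside the $3n/2$
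chains have constant labels. If $n > c\kappa$, then Remark~\ref{rem:sauer}
and~(\ref{eq:binomial}) yield
\[
2^{n/3656} \le \sum_{i \le n/c}\binom{3n/2}{i}
\le \left(\frac{3ec}{2}\right)^{n/c} < 2^{19n/c} \enspace .
\]
This contradicts $19\cdot3656 < c$.
\end{proof}

\noindent
The next lemma limits the number of components of a balanced set, and also its
large degrees.

\begin{lemma} \label{lem:degrees}
For every $A \in \cB$, the following hold:
\begin{enumerate}
\item
A partition of $A$ into nonempty balanced sets has at most $\kappa$ parts.
\item
The sum of $|A(v)|$ over all vertices $v$ with $|A(v)| > 4$ is at most $12c\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item
If there are $t$ parts, then their unions form a subclass of $\cB$ with $2^t$
concepts and $t$ groups of twins. Remark~\ref{rem:sauer} gives $t \le \kappa$.
\item
We first show that a minimal nonempty balanced set has at most four edges at any
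vertex. At each vertex, pair its edges in $F$ with its edges outside $F$. This
splits the set into closed trails that alternate between $F$ and $E \sm F$. Each of
them is balanced, so there is only one. If it passed through some vertex three
times, then two of the three edges of arrival would both lie in $F$ or both lie
outside $F$. The part of the trail between these two arrivals would be a smaller
nonempty balanced set, which is impossible.

Now partition $A$ into minimal nonempty balanced sets. Assign each part
independently and uniformly to one of two sets $A'$ and $A''$. These sets are
balanced and disjoint, so $m_{A',A''}(v) = \min\{|A'(v)|,|A''(v)|\}$. A vertex $v$
with $|A(v)| > 4$ meets $s$ parts, where $s \ge 2$ and $s \ge |A(v)|/4$. Form
$\lfloor s/2 \rfloor$ disjoint couples from these parts. Each couple is split with
probability $1/2$, and it then adds at least $2$ to both $|A'(v)|$ and $|A''(v)|$.
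Hence
\[
\Ex\,m_{A',A''}(v) \ge \lfloor s/2 \rfloor \ge s/3 \ge |A(v)|/12 \enspace .
\]
Sum over these vertices and apply Lemma~\ref{lem:three}. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma} \label{lem:overlap}
The class $\cB$ has a path representation with overlap at most $(8c+2)\kappa$.
\end{lemma}

\begin{proof}
For $A \in \cB$ and $v \in V$, pair the edges of $A(v) \cap F$ with those of
$A(v) \sm F$ by a rule that depends only on $v$ and $A(v)$. We call these pairs the
\emph{links of $A$ at $v$}. The links are the edges of a $2$-regular graph
$\Gamma_A$ with vertex set $A$. The vertex sets of its cycles are balanced, so it
has at most $\kappa$ cycles by Lemma~\ref{lem:degrees}. Discard one link from each
cycle, and call the resulting union of paths $L_A$. Let $P_A$ be any path with
vertex set $A$ that contains $L_A$.

Consider $A,B \in \cB$. Let $X$ be the set of vertices $v$ for which $A(v)$ and
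$B(v)$ are nonempty and different. For $v \in X$, at least two of the three numbers
in the definition of $m_{A,B}(v)$ are positive, so $m_{A,B}(v) \ge 1$.
Lemma~\ref{lem:three} gives $|X| \le c\kappa$. By Lemma~\ref{lem:degrees},
\[
\sum_{v \in X}|A(v)| \le 4|X| + 12c\kappa \le 16c\kappa \enspace .
\]
Thus $A$ has at most $8c\kappa$ links at vertices of $X$. Remove these links from
$L_A$. Remove also the at most $\kappa$ links that were discarded from $\Gamma_B$.
What remains consists of at most $(8c+2)\kappa$ paths, which cover $A$.

Consider a remaining link, say at $v$. Either $B(v) = \eset$, and both ends of the
link lie outside $B$. Or $B(v) = A(v)$, and the link belongs to $L_B$. Hence each
remaining path either avoids $B$ or is a common subpath of $P_A$ and $P_B$. The
paths of the second kind cover $A \cap B$, which proves the lemma.
\end{proof}

\begin{theorem} \label{th:factors-sc}
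For any graph $G$ and $\cC = \cC_f(G)$:
\[
\SC(\cC) \le 10^9\cdot\VCD(\cC) \quad\mbox{and}\quad
\VCD(\cC) \le 2\cdot10^6\cdot\RTD(\cC) \enspace .
\]
\end{theorem}

\begin{proof}
If $\kappa = 0$, then $\cC$ has a single concept by Lemma~\ref{lem:degrees}, and
all three quantities vanish. Otherwise apply Theorem~\ref{th:paths} to $\cB$ with
$b = (8c+2)\kappa$. We obtain $\SC(\cC) \le 1260b \le 10^9\kappa$ and
$\VCD(\cC) \le 2b \le 2\cdot10^6\kappa$.
\end{proof}

\noindent
We have not tried to optimize these constants. Combining
Theorems~\ref{th:factors-td} and~\ref{th:factors-sc} with the general bound
$\VCD(\cC) = O(\SC(\cC))$, we arrive at the following result.

\begin{corollary} \label{cor:all}
For every class $\cC = \cC_f(G)$, each of $\TD(\cC)$, $\RTD(\cC)$ and $\SC(\cC)$ is
$\Theta(\VCD(\cC))$. The implied constants depend neither on $G$ nor on $f$.
\end{corollary}

\paragraph{Directions of Future Research.}

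The classes of all paths and of all single cycles of a graph, which are also named
in~\cite{S2025}, are not settled here. By Theorem~\ref{th:paths}, a linear
compression scheme for the paths of a simple graph would follow if two paths that
meet in $b$ subpaths always forced a VC-dimension of $\Omega(b)$. We do not know
whether they do. \\
Does Theorem~\ref{th:factors-sc} extend to all totally unimodular systems of
equations? Do linear bounds on $\RTD$ and $\SC$ hold for the common bases of two
matroids? \\
Finally, can the side information in Theorem~\ref{th:paths} be avoided?

\end{document}
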